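# Every multiarmed bandit policy is equivalent to an index policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend Gittins' theorem from the optimal policy to all policies, on general state spaces. Prescribe the expected discounted time for which each arm is to be played in each set of states. Each arm calculates an index from its own dynamics and its own part of this target. The target is achievable if and only if the generalized conservation laws hold on the level sets of that index. It is then achieved exactly by a priority policy in which each arm rescales its index by a nondecreasing function, drawn once and independently of the other arms. At extreme points of the achievable region no rescaling is needed. Index policies therefore suffice for every objective, and every family of constraints, on discounted occupation measures. For finite state spaces we obtain a cubic time test of achievability and an exact construction of the policy.

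keywords: bandit problems; Gittins index; achievable region; constrained dynamic programming; reduced form auctions

ams classification: 90B36; 90C40; 62L15; 60G40; 90C05

## 1 Introduction

Let $N\ge2$ alternative bandit processes, or arms, be given. Arm $n$ has a state space $E_n$ with a countably generated $\sigma$-field, an initial law $\mu_n$, and a transition kernel $P_n$. We take the $E_n$ to be disjoint and write $E$ for their union. The state of arm $n$ after $s$ plays is $X_n(s)$, and the Markov chains $X_1,\dots,X_N$ are independent.

At each time $t=0,1,\dots$ a policy $\pi$, which may use the history and may randomize, plays one arm $n(t)$. The other arms do not move. Let $Z_n(t)$ be the state of arm $n$ at time $t$, and fix $0<\alpha<1$. The *performance* of $\pi$ is the measure

$$x^\pi(D)=\mathbb E_\pi\sum_{t=0}^\infty\alpha^t\,1\{Z_{n(t)}(t)\in D\},\qquad D\subseteq E. \tag{1.1}$$

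The set $\mathcal X$ of all performances is the *achievable region*. It is convex. A reward function $R$ yields the expected discounted reward $\int R\,dx^\pi$. All sets and functions in this paper are measurable.

The *priority policy* with index $G:E\to\mathbb R$ always plays an arm whose state has the largest index. Ties go to the lowest numbered arm.

**Theorem 1.1 (Gittins [13])** *For bounded $R$ there is an index $\nu$, calculated on $E_n$ from arm $n$ alone, whose priority policy maximizes $\int R\,dx$ over $\mathcal X$.*

This theorem reaches only those points of $\mathcal X$ which maximize a linear function. Budgets, fairness requirements and nonlinear objectives lead to other points. Our purpose is to show that every point of $\mathcal X$ has an index, again calculated arm by arm.

For $S\subseteq E$ and an arm started at $i$, let $T_i^S$ be the first $s\ge1$ at which it is in $S$. Let $T_n(S)$ be the first $s\ge0$ with $X_n(s)\in S$. The *generalized conservation law* for $S$ is the inequality

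$$\int_SA_i^S\,x(di)\ge b(S),\qquad\text{where}\quad A_i^S=\mathbb E\sum_{s=0}^{T_i^S-1}\alpha^s,\quad b(S)=\frac1{1-\alpha}\prod_{n=1}^N\mathbb E\,\alpha^{T_n(S)}. \tag{1.2}$$

Write $x_n$ for the restriction of $x$ to $E_n$. We call a finite measure $x_n$ a *quota* for arm $n$ if

$$x_n\le\mu_n+\alpha x_nP_n. \tag{1.3}$$

In Section 2 we attach to each quota a *quota index* $H_n:E_n\to[0,1]$, calculated from $\mu_n,P_n,x_n$ alone. We write $H$ for the function on $E$ which equals $H_n$ on $E_n$.

A *calibration* is a function $f(v,\xi)$ which is nondecreasing in $v$. A *calibrated $G$ policy* is given by calibrations $f_1,\dots,f_N$. At time $0$ it draws independent uniform variables $\xi_1,\dots,\xi_N$ on $(0,1)$. It then follows the priority policy with index $f_n(G(i),\xi_n)$, $i\in E_n$.

**Theorem 1.2** *Let $x$ be a measure on $E$ with $x(E)=1/(1-\alpha)$. The following are equivalent.*

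*(a) $x$ is the performance of some policy.*

*(b) $x$ satisfies (1.2) for every $S\subseteq E$.*

*(c) Each $x_n$ is a quota, and $x$ satisfies (1.2) for the sets $S=\{H\le v\}$, $0\le v\le1$.*

*(d) Each $x_n$ is a quota, and $x$ is the performance of a calibrated $H$ policy.*

Thus restriction to calibrated index policies loses nothing, whatever function of $x^\pi$ is maximized and whatever constraints are placed on $x^\pi$. Each arm ranks its own states once and for all. Chance only decides how the $N$ rankings are merged.

**Theorem 1.3** *For $x\in\mathcal X$ the following are equivalent: (a) $x$ is an extreme point of $\mathcal X$; (b) $x$ is the performance of some priority policy; (c) $x$ is the performance of the priority policy with index $H$.*

When only the total time and the total reward of each arm matter, the Gittins index can take the place of $H$.

**Theorem 1.4** *Let $R$ be bounded, with Gittins index $\nu$. For every policy $\pi$ there is a calibrated $\nu$ policy $\pi'$ such that, for all $n$,*

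$$x_n^{\pi'}(E_n)=x_n^\pi(E_n),\qquad\int R\,dx_n^{\pi'}\ge\int R\,dx_n^\pi.$$

Section 2 studies a single arm, and Section 3 proves the three theorems. Section 4 treats side constraints, shared state spaces and computation. Section 5 shows that the calibrations, unlike the index, cannot be calculated arm by arm. Three proofs are postponed to Appendix A.

**Bibliographic note:** For finite $E$, the equivalences (a)⇔(b) in Theorems 1.2 and 1.3 are due to Bertsimas and Niño-Mora [3]. They imply that every performance is that of a centrally drawn lottery over priority orders, with no common ranking of the states within an arm. Frostig and Weiss [12] showed, for countable $E$, that the Gittins policy solves the linear program with constraints (1.2). Their description of the region itself, [12, Theorem 3.4], is for finite $E$. Theorem 1.1 has long been known for much more general processes; see Mandelbaum [15].

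For finite state spaces and $M$ linear constraints, a lottery over $M+1$ priority policies is optimal; see Bertsimas, Paschalidis and Tsitsiklis [4] and Denardo, Feinberg and Rothblum [8]. Aminian, Manshadi and Niazadeh [1] also treat convex constraints, approximately. These papers include models, such as branching bandits and search with termination, which we do not consider.

If no arm ever changes state, $\mathcal X$ is the set of reduced form auctions described by Border [5, 6]. In that static case the test on one chain of sets is due to Cai, Daskalakis and Weinberg [7] for finitely many types, and to Andreyanov, Krasikov and Suzdaltsev [2] for a continuum of types. The static extreme points are identified by Manelli and Vincent [16] and in [7, 2]. Dughmi, Kempe and Qiang [9] showed that independent random scores implement every reduced form with finitely many types. Formula (2.3) and Proposition 3.3 come from [7, 2], and Proposition 3.4 is a monotone version, for general types, of the single winner result of [9].

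Our single arm representation is a discounted form of Skorokhod embedding by randomized hitting times, due to Heath [14] and Fitzsimmons [11]; see also [10]. We take lower envelopes from Weber [17], and the derivative formula behind Proposition 2.3 from Whittle [18].

**Remark** The contribution here is an exact reduction of the dynamic problem to the static one, through Propositions 2.2 and 3.2, and the theorems which follow from it. For arms which move, Theorem 1.2(c),(d) and Theorem 1.3(c) are to our knowledge new even when $E$ is finite. We prove the borrowed ingredients in the forms we need.

## 2 Preliminary: A single bandit and its quota

We first define the quota index (Section 2.1). We then relate it to first passage times (Section 2.2) and to the Gittins index (Section 2.3), and give an algorithm for it (Section 2.4). In this section there is only one arm, so the subscript $n$ is dropped.

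For a function $g$ on the states, its *lower envelope* is $\underline g(s)=\min_{r\le s}g(X(r))$. Let $L$ be independent of the arm, with $\mathbb P(L=s)=(1-\alpha)\alpha^s$ for $s\ge0$. Put $\omega=\sum_s\alpha^s\mu P^s$, so that $X(L)$ has law $(1-\alpha)\omega$. Iterating (1.3) shows that every quota satisfies $x\le\omega$.

### 2.1 The quota index

We call $\beta:E\to[0,1]$ an *access function* for $x$ if, for all $D$,

$$x(D)=\mathbb E\sum_{s=0}^\infty\alpha^s\,\underline\beta(s)\,1\{X(s)\in D\}=\frac{\mathbb E\{B;\ X(L)\in D\}}{1-\alpha},\qquad B=\underline\beta(L). \tag{2.1}$$

Equivalently, $x$ is produced by drawing a uniform level $\lambda$ and playing the arm until it reaches a state with $\beta\le\lambda$.

**Proposition 2.1** *Every quota has an access function. Any two access functions of the same quota have the same lower envelope almost surely.*

The proof is in Appendix A. It solves, for each $\lambda\in[0,1]$, the equation

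$$y=x\wedge(\lambda\mu+\alpha yP), \tag{2.2}$$

where $\wedge$ is the minimum of two measures. It then takes $\beta(i)$ to be the level at which the solution reaches $x$ at the state $i$.

Let $F(c)=\mathbb P(B\le c)$. By Proposition 2.1, $F$ is determined by the quota. The quota index is

$$H(i)=\beta(i)\,F(\beta(i)). \tag{2.3}$$

Any access function may be used here. Since $c\mapsto cF(c)$ is nondecreasing, $\underline H(L)=BF(B)$.

Conversely, $\beta$ is almost everywhere a nondecreasing function of $H$. To see this put $\chi(v)=\sup\{c\in[0,1]:cF(c)\le v\}$, with $\sup\emptyset=0$. Then $\chi(cF(c))=c$ whenever $F(c)>0$. Also $F(\beta(X(L)))\ge F(B)>0$ almost surely. Hence

$$\beta=\chi\circ H\qquad\omega\text{-almost everywhere.} \tag{2.4}$$

### 2.2 First passage times and last visits

Let $V^S$ be the event that $X(s)\in S$ for some $0\le s\le L$, and let $h^S(i)=\mathbb P(V^S\mid X(0)=i)$. Then $h^S=1$ on $S$, and $h^S=\alpha Ph^S\le\alpha$ off $S$. Moreover $\alpha Ph^S(i)=\mathbb E\,\alpha^{T_i^S}=1-(1-\alpha)A_i^S$. Therefore

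$$h^S-\alpha Ph^S=(1-\alpha)A^S1_S. \tag{2.5}$$

**Proposition 2.2** *If $\beta$ is an access function for $x$, then*

$$(1-\alpha)\int_SA_i^S\,x(di)\ge\mathbb E\{B;\ V^S\}.$$

*Equality holds if $\beta(i)\le\beta(j)$ for all $i\in S$, $j\notin S$.*

**Proof.** On $V^S$ let $\sigma$ be the last $s\le L$ with $X(s)\in S$. By the Markov property and the lack of memory of $L$,

$$\mathbb P(\sigma=s\mid X(0),\dots,X(s))=\alpha^s\,1_S(X(s))\,\big(1-\alpha Ph^S(X(s))\big).$$

By (2.1) and (2.5), the left side of the claimed inequality therefore equals $\mathbb E\{\underline\beta(\sigma);V^S\}$. Since $\sigma\le L$, we have $\underline\beta(\sigma)\ge B$. Under the stated condition, $\beta(X(s))\ge\beta(X(\sigma))$ for $\sigma<s\le L$, and so $\underline\beta(\sigma)=B$. ■

### 2.3 The Gittins index

Let $|R|\le C$. The value of playing the arm against a fixed charge $v$ is

$$\phi_v(i)=\sup_{\tau\ge0}\ \mathbb E\Big\{\sum_{s<\tau}\alpha^s\big(R(X(s))-v\big)\,\Big|\,X(0)=i\Big\},$$

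where $\tau$ runs over stopping times. We use two standard facts of discounted optimal stopping. The function $\phi_v$ is the unique bounded measurable solution of $\phi=(R-v+\alpha P\phi)^+$, and it is optimal to stop on first entering $\{\phi_v=0\}$.

The Gittins index is $\nu(i)=\min\{v:\phi_v(i)=0\}\in[-C,C]$. Put $S(v)=\{\nu\le v\}=\{\phi_v=0\}$ and $\Gamma=\underline\nu(L)$.

**Proposition 2.3** *For every state $i$,*

$$R(i)=C-\int_{-C}^CA_i^{S(v)}\,1_{S(v)}(i)\,dv. \tag{2.6}$$

*If $\beta$ is an access function for $x$, then*

$$(1-\alpha)\int R\,dx\le\mathbb E\{B\Gamma\}, \tag{2.7}$$

*with equality when $\beta$ is a nondecreasing function of $\nu$.*

**Proof.** As a function of $v$, $\phi_v(i)$ is a supremum of affine functions. The one which attains the supremum at $v$ has slope $-(1-h^{S(v)}(i))/(1-\alpha)$, so this slope is a subgradient. Since $\phi_C=0$,

$$(1-\alpha)\phi_{-C}=\int_{-C}^C(1-h^{S(v)})\,dv.$$

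Apply $I-\alpha P$ to both sides. Because $R+C\ge0$, we have $(I-\alpha P)\phi_{-C}=R+C$, and (2.5) gives (2.6).

Now integrate (2.6) against $x$. Since $V^{S(v)}=\{\Gamma\le v\}$, Proposition 2.2 gives

$$(1-\alpha)\int R\,dx\le C\,\mathbb EB-\int_{-C}^C\mathbb E\{B;\Gamma\le v\}\,dv=\mathbb E\{B\Gamma\}.$$

If $\beta$ is a nondecreasing function of $\nu$, every $S(v)$ meets the condition for equality in Proposition 2.2. ■

### 2.4 An algorithm for the quota index

Let $o^S$ be the discounted occupation measure of the arm before it enters $S$:

$$o^S(D)=\mathbb E\sum_s\alpha^s\,1\{X(s)\in D;\ X(0),\dots,X(s)\notin S\}.$$

For a finite state space the index is found as follows.

**Input** $\mu$, $P$ and a quota $x$.

**Output** $\beta$, $F$ and $H$.

**Initial step** Set $S=\emptyset$, $y=0$, $\lambda=0$.

**General step** (repeated while $\mu(S)<1$)

- Calculate $o^S$.
- Let $\delta$ be the minimum of $(x(i)-y(i))/o^S(i)$ over the states with $o^S(i)>0$, attained at $i^*$.
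- Set $F=1-(1-\alpha)o^S(E)$ on $[\lambda,\lambda+\delta)$.
- Replace $y$ by $y+\delta o^S$ and $\lambda$ by $\lambda+\delta$. Set $\beta(i^*)=\lambda$ and add $i^*$ to $S$.

**Final step** Set $\beta=\lambda$ off $S$ and $F=1$ on $[\lambda,1]$. Calculate $H$ by (2.3).

**Proposition 2.4** *The algorithm is correct and uses $O(|E|^3)$ arithmetic operations.*

The proof is in Appendix A.

## 3 The proofs

We return to $N$ arms. Each has its own independent copy $L_n$ of $L$, and $\omega=\sum_n\omega_n$. Note that

$$(1-\alpha)\,b(S)=\prod_n\mathbb P(V_n^S)=\prod_n\int h^S\,d\mu_n. \tag{3.1}$$

### 3.1 Conservation laws

The next statement is known from [3, 12] for finite and countable state spaces.

**Proposition 3.1** *Every performance $x^\pi$ satisfies (1.2). Equality holds if and only if, almost surely, $\pi$ never plays a state in $S$ while another arm is outside $S$.*

**Proof.** Let $Y_t=\alpha^t\prod_nh^S(Z_n(t))$, and write $i_t=Z_{n(t)}(t)$. By (2.5),

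$$\mathbb E(Y_t-Y_{t+1})=(1-\alpha)\,\mathbb E\Big\{\alpha^tA_{i_t}^S1_S(i_t)\prod_{m\ne n(t)}h^S(Z_m(t))\Big\}.$$

The left sides sum to $\mathbb EY_0=(1-\alpha)b(S)$. Hence

$$\int_SA^S\,dx^\pi-b(S)=\mathbb E\sum_t\alpha^tA_{i_t}^S1_S(i_t)\Big(1-\prod_{m\ne n(t)}h^S(Z_m(t))\Big).$$

Both claims follow, because $A^S\ge1$, $h^S=1$ on $S$, and $h^S\le\alpha$ off $S$. ■

If $x$ satisfies condition (b) of Theorem 1.2, then (2.6) gives

$$\int R\,dx\le\frac C{1-\alpha}-\int_{-C}^Cb(S(v))\,dv. \tag{3.2}$$

By Proposition 3.1 the priority policy with index $\nu$ attains equality. This is the achievable region proof of Theorem 1.1 in [12], now for general state spaces.

### 3.2 The performance of a priority policy

Given an index $G$, assign to $i\in E_n$ the *key* $\kappa(i)=(G(i),-n)$, and order keys lexicographically. Keys of different arms are never equal, and the priority policy plays the largest key. Define

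$$K_n=\min_{s\le L_n}\kappa(X_n(s)),\qquad\Lambda_n(k)=\mathbb P(K_n\le k),\qquad Q_n(k)=\prod_{m\ne n}\Lambda_m(k).$$

The *winner* is the arm with the largest $K_n$.

**Proposition 3.2** *Let $x$ be the performance of the priority policy with index $G$. Then $Q_n\circ\kappa$ is an access function for $x_n$, and*

$$(1-\alpha)\,x_n(D)=\mathbb P(X_n(L_n)\in D,\ n\text{ is the winner}). \tag{3.3}$$

**Proof.** Fix $n$ and $s$, and let $k=\min_{r\le s}\kappa(X_n(r))$. For $m\ne n$ let $\tau_m$ be the first $r\ge0$ with $\kappa(X_m(r))<k$.

Until $X_n(s)$ is played, arm $n$ has key at least $k$, so arm $m$ is played at most $\tau_m$ times. On the other hand, arm $n$ is played at key $k$ only when all other keys are smaller. This requires at least $\tau_m$ plays of each arm $m$. So $X_n(s)$ is played exactly at time $s+\sum_{m\ne n}\tau_m$, and never if this sum is infinite.

Given the path of arm $n$, the $\tau_m$ are independent, and $\mathbb E\,\alpha^{\tau_m}=\mathbb P(\tau_m\le L_m)=\Lambda_m(k)$. The conditional expected discount of the play is therefore $\alpha^sQ_n(k)$. Since $Q_n$ is nondecreasing, this is (2.1) with $\beta=Q_n\circ\kappa$ and $B=Q_n(K_n)$. Finally, $Q_n(K_n)$ is the probability that $n$ wins, given $X_n$ and $L_n$. This gives (3.3). ■

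### 3.3 A contest with one winner

In this subsection $B_1,\dots,B_N$ are independent random variables in $[0,1]$. They have distribution functions $F_n$ and quantile functions $q_n(u)=\min\{c\in[0,1]:F_n(c)\ge u\}$.

**Proposition 3.3** *Suppose that for every $v\in[0,1]$*

$$\sum_n\mathbb E\{B_n;\ B_nF_n(B_n)\le v\}\ge\prod_n\mathbb P(B_nF_n(B_n)\le v). \tag{3.4}$$

*Then*

$$\sum_n\int_0^{u_n}q_n(w)\,dw\ge\prod_nu_n\qquad\text{for all }u\in[0,1]^N. \tag{3.5}$$

*In particular, for all initial intervals $I_n$ of $[0,1]$,*

$$\sum_n\mathbb E\{B_n;\ B_n\in I_n\}\ge\prod_n\mathbb P(B_n\in I_n). \tag{3.6}$$

**Proof.** Suppose that the left side of (3.5) minus the right side has a negative minimum. Take a minimizer $u$ with $\sum_nu_n$ largest. Then $v=\prod_nu_n>0$. Put $c_n=\prod_{m\ne n}u_m$.

With the other coordinates fixed, $u_n$ is the largest minimizer of $u'\mapsto\int_0^{u'}(q_n(w)-c_n)\,dw$. Hence $u_n=F_n(c_n)$, and $c_nF_n(c_n)=v$ for every $n$. For $c>c_n$ we have $cF_n(c)>v$. So $\{B_nF_n(B_n)\le v\}=\{B_n\le c_n\}$, and (3.4) at $v$ is exactly (3.5) at $u$. This is a contradiction.

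For (3.6), take $u_n=\mathbb P(B_n\in I_n)$ in (3.5). ■

**Proposition 3.4** *Suppose that $\sum_n\mathbb EB_n=1$ and that (3.6) holds. Then there are calibrations $f_n:[0,1]\times(0,1)\to[0,1]$ such that each $f_n(B_n,\xi_n)$ has a law without atoms, and*

$$\mathbb P\Big(f_n(c,\xi_n)>\max_{m\ne n}f_m(B_m,\xi_m)\Big)=c\qquad\text{for }F_n\text{-almost every }c. \tag{3.7}$$

**Proof.** *Step 1: An inequality.* Let $\rho_n$ be bounded nondecreasing functions on $[0,1]$, all at most $a$. Apply (3.6) to $I_n=\{\rho_n\le t\}$ and integrate over $t\le a$. This gives $\sum_n\mathbb E\{B_n(a-\rho_n(B_n))\}\ge a-\mathbb E\max_n\rho_n(B_n)$. Since $\sum_n\mathbb EB_n=1$,

$$\sum_n\mathbb E\{B_n\rho_n(B_n)\}\le\mathbb E\max_n\rho_n(B_n)\le\mathbb E\log\sum_ne^{\rho_n(B_n)}. \tag{3.8}$$

*Step 2: Approximate scores.* For $\epsilon>0$ and $\rho$ in the Hilbert space $\bigoplus_nL^2(F_n)$, let

$$\Psi(\rho)=\mathbb E\log\sum_ne^{\rho_n(B_n)}-\sum_n\mathbb E\{B_n\rho_n(B_n)\}+\frac\epsilon2\|\rho\|^2.$$

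This functional is continuous, convex and coercive, so it has a minimizer $\rho$. Its directional derivatives vanish there. Thus, for $F_n$-almost every $c$,

$$w_n(\rho_n(c))+\epsilon\rho_n(c)=c,\qquad\text{where}\quad w_n(r)=\mathbb E\,\frac{e^r}{e^r+\sum_{m\ne n}e^{\rho_m(B_m)}}. \tag{3.9}$$

The map $r\mapsto w_n(r)+\epsilon r$ is an increasing homeomorphism of $\mathbb R$. After a change on a null set, $\rho_n$ is therefore increasing and bounded on $[0,1]$. By (3.8),

$$\frac\epsilon2\|\rho\|^2\le\Psi(\rho)\le\Psi(0)=\log N.$$

So $\|\epsilon\rho\|^2\le2\epsilon\log N$. By (3.9), $w_n(\rho_n(c))\to c$ in $L^2(F_n)$ as $\epsilon\to0$.

*Step 3: Approximate calibrations.* Let $\gamma(\xi)=-\log(-\log\xi)$. The variables $e^{-\gamma(\xi_n)}$ are independent standard exponentials. Hence

$$w_n(r)=\mathbb P\Big(r+\gamma(\xi_n)>\max_{m\ne n}\big[\rho_m(B_m)+\gamma(\xi_m)\big]\Big).$$

Let $\Theta$ be the average of the distribution functions of the $N$ variables $\rho_n(B_n)+\gamma(\xi_n)$. It is continuous and strictly increasing. Put $f_n^\epsilon(c,\xi)=\Theta(\rho_n(c)+\gamma(\xi))$.

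These functions are nondecreasing in both arguments, and for them the left side of (3.7) equals $w_n(\rho_n(c))$. The average of the laws of the $f_n^\epsilon(B_n,\xi_n)$ is uniform. So each of these laws has density at most $N$.

*Step 4: The limit.* By Helly's theorem and a diagonal argument, there is a sequence $\epsilon\to0$ along which $f_n^\epsilon(c,\xi)$ converges for all $n$, all $c$ and all rational $\xi$. Let $f_n(c,\xi)$ be the infimum of these limits over rational $\xi'\in(\xi,1)$. It is jointly measurable and nondecreasing in both arguments.

For every $c$, $f_n^\epsilon(c,\xi)\to f_n(c,\xi)$ at each continuity point of $f_n(c,\cdot)$, hence for almost every $\xi$. So $f_n^\epsilon(B_n,\xi_n)\to f_n(B_n,\xi_n)$ almost surely, and the limit law again has density at most $N$. By independence, the two variables compared in (3.7) are then almost surely unequal. The probability in (3.7) is therefore the limit of $w_n(\rho_n(c))$, and Step 2 completes the proof. ■

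**Corollary 3.5** *Let $\beta_n:E_n\to[0,1]$ be functions such that the variables $B_n=\underline{\beta_n}(L_n)$ satisfy the assumptions of Proposition 3.4. Then some calibrated $\beta$ policy has a performance $x$ for which each $\beta_n$ is an access function of $x_n$.*

**Proof.** Use the index $f_n(\beta_n(i),\xi_n)$. Its minimum along arm $n$ up to $L_n$ is $f_n(B_n,\xi_n)$. Apply (3.3) given $\xi$, and average over $\xi$. Ties between these minima have probability zero, so (3.7) gives $(1-\alpha)x_n(D)=\mathbb E\{B_n;X_n(L_n)\in D\}$. ■

### 3.4 Proof of Theorem 1.2: The achievable region

The implication (d)⇒(a) is trivial, and (a)⇒(b) is Proposition 3.1.

*(b)⇒(c).* We need only check (1.3). Let $D\subseteq E_n$ be the negative set in a Hahn decomposition of the signed measure $z=\mu_n+\alpha x_nP_n-x_n$. Take $S=E\setminus D$ and $h=h^S$. On the other arms $h=A^S=1$. By (2.5) and (3.1), the law (1.2) reads

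$$(1-\alpha)\,x(E\setminus E_n)+\int(h-\alpha P_nh)\,dx_n\ge\int h\,d\mu_n.$$

The first term equals $z(E_n)$, so this says $\int(1-h)\,dz\ge0$. But $1-h$ vanishes off $D$ and is at least $1-\alpha$ on $D$. Hence $z(D)=0$, and $z\ge0$.

*(c)⇒(d).* Let $\beta_n$ be the access function which defines $H_n$. By (2.1), $\sum_n\mathbb EB_n=(1-\alpha)x(E)=1$.

Take $S=\{H\le v\}$. Within each arm $H$ is a nondecreasing function of $\beta_n$, so Proposition 2.2 holds with equality. Also $V_n^S=\{B_nF_n(B_n)\le v\}$. By (3.1), the conservation law for $S$ is therefore exactly (3.4).

Proposition 3.3 and Corollary 3.5 now give a calibrated $\beta$ policy with performance $x$. By (2.4), it almost surely acts like the calibrated $H$ policy with calibrations $f_n(\chi_n(v),\xi)$. ■

### 3.5 Proof of Theorem 1.3: The extreme points

The implication (c)⇒(b) is trivial.

*(a)⇒(b).* By Theorem 1.2, $x=\mathbb Ex^\xi$, where $x^\xi$ is the performance of the priority policy selected by $\xi=(\xi_1,\dots,\xi_N)$. Take any event determined by $\xi$ with probability strictly between $0$ and $1$. Conditioning on it and on its complement writes $x$ as a mixture of two performances. Both equal $x$, since $x$ is extreme.

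It follows that $x^\xi(D)=x(D)$ almost surely, for each $D$. Letting $D$ run over a countable generating algebra gives $x^\xi=x$ almost surely.

*(b)⇒(a).* Let $x$ be the performance of the priority policy with index $G$, and suppose $x=(x^{\pi'}+x^{\pi''})/2$. Consider the sets $\{i:\kappa(i)\le(v,-n)\}$, where $1\le n\le N$ and $v$ is either rational or an atom of the law of some $G(X_m(s))$. There are countably many of them. By Proposition 3.1, $x$ satisfies (1.2) with equality on each, and hence so does $x^{\pi'}$.

Two independent real variables can almost surely be equal only at an atom. So, almost surely, whenever $\kappa(X_n(s))<\kappa(X_m(r))$ with $m\ne n$, one of our sets contains the first state but not the second. By Proposition 3.1, $\pi'$ almost surely always plays the largest key. Thus $x^{\pi'}=x$.

*(b)⇒(c).* Use the notation of Section 3.2 for $G$. By Propositions 3.2 and 2.1, $B_n=Q_n(K_n)$ almost surely. By (3.3) it suffices to show that $G$ and $H$ almost surely have the same winner. So let $n$ be the winner for $G$, and let $m\ne n$. We show that $B_mF_m(B_m)<B_nF_n(B_n)$ almost surely.

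Almost surely $\Lambda_l(K_n)\ge\Lambda_l(K_l)>0$ for all $l$. For fixed $k$, the event $\{K_n>k,\ \Lambda_n(K_n)=\Lambda_n(k)\}$ is null. By independence, $\Lambda_n(K_m)<\Lambda_n(K_n)$ almost surely. These two facts give

$$B_m=Q_m(K_m)<Q_m(K_n).$$

So every key $k$ with $Q_m(k)\le B_m$ lies below $K_n$, which gives $F_m(B_m)\le\Lambda_m(K_n)$. Every key $k\le K_n$ has $Q_n(k)\le B_n$, which gives $F_n(B_n)\ge\Lambda_n(K_n)$. Hence

$$B_mF_m(B_m)<Q_m(K_n)\Lambda_m(K_n)=\prod_l\Lambda_l(K_n)=Q_n(K_n)\Lambda_n(K_n)\le B_nF_n(B_n).$$

■

### 3.6 Proof of Theorem 1.4: Calibrating the Gittins index

Let $B_n$ belong to the quota $x_n^\pi$. By Section 3.4, the quantile functions $q_n$ satisfy (3.5).

Let $J_n$ be the distribution function of $\Gamma_n=\underline\nu(L_n)$, and put

$$u_n(v,w)=(1-w)J_n(v-)+wJ_n(v),\qquad\psi_n(v)=\int_0^1q_n(u_n(v,w))\,dw.$$

The function $\psi_n$ is nondecreasing. With $W_n$ an independent uniform variable, $U_n=u_n(\Gamma_n,W_n)$ is uniform, and $\Gamma_n$ is almost surely a nondecreasing function of $U_n$.

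Take $\beta_n'=\psi_n\circ\nu$. Its lower envelope at $L_n$ is

$$B_n'=\psi_n(\Gamma_n)=\mathbb E\{q_n(U_n)\mid\Gamma_n\}.$$

In particular $\mathbb EB_n'=\mathbb EB_n$. For an initial interval $I_n$, the event $\{B_n'\in I_n\}$ is determined by $\Gamma_n$ and is almost surely of the form $\{U_n\le u\}$. So $\mathbb E\{B_n';B_n'\in I_n\}=\int_0^uq_n$, and (3.5) shows that the $B_n'$ satisfy (3.6).

Corollary 3.5 gives a calibrated $\beta'$ policy $\pi'$ with access functions $\beta_n'$. It is a calibrated $\nu$ policy. It gives each arm the same time as $\pi$, because $\mathbb EB_n'=\mathbb EB_n$. By Proposition 2.3 and the Hardy–Littlewood rearrangement inequality,

$$(1-\alpha)\int R\,dx_n^\pi\le\mathbb E\{B_n\Gamma_n\}\le\mathbb E\{q_n(U_n)\Gamma_n\}=\mathbb E\{B_n'\Gamma_n\}=(1-\alpha)\int R\,dx_n^{\pi'}.$$

■

## 4 Side constraints, shared state spaces and computation

Identify $x\in\mathcal X$ with its density $dx/d\omega$, which takes values in $[0,1]$. Theorem 1.2(b) describes $\mathcal X$ by linear conditions with bounded coefficients. Hence $\mathcal X$ is weak* compact in $L^\infty(\omega)$.

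### 4.1 Linear side constraints

For discounted bandits, the result of [8] now extends to general state spaces and unbounded rewards, with one ranking per arm throughout the lottery.

**Corollary 4.1** *Let $R_0,\dots,R_M\in L^1(\omega)$. Consider maximizing $\int R_0\,dx^\pi$ subject to $\int R_k\,dx^\pi\ge a_k$, $k=1,\dots,M$. If the problem is feasible, it is solved by an initial lottery over at most $M+1$ priority policies. On each $E_n$, all their indices are nondecreasing functions of the same $H_n$.*

**Proof.** By compactness there is an optimal $x$. Write $x=\mathbb Ex^\xi$ by Theorem 1.2(d). The vector $(\int R_k\,dx^\xi)_{k=0}^M$ is bounded, so its mean lies in the convex hull of its values. Thus a lottery over finitely many values of $\xi$ is optimal. Optimizing the weights of that lottery is a linear program with $M+1$ constraints. A basic optimal solution has at most $M+1$ positive weights. ■

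### 4.2 Arms which share a state space

In [12] the arms may move on one state space, with their occupation times added together. The conservation laws describe this region as well.

**Corollary 4.2** *Let all $(E_n,P_n)$ be copies of one pair $(E_0,P_0)$. A measure $\bar x$ on $E_0$ of mass $1/(1-\alpha)$ equals $\sum_nx_n^\pi$ for some $\pi$ if and only if it satisfies (1.2) for all $S\subseteq E_0$, with the same $S$ used in each arm.*

**Proof.** Necessity is Proposition 3.1. The sums $\sum_nx_n^\pi$ form a convex set, which is compact in the topology given by bounded measurable test functions. If $\bar x$ lies outside this set, some bounded $R$ has $\int R\,d\bar x>\sup_\pi\int R\,dx^\pi$. But the conservation laws and (2.6) give (3.2) for $\bar x$, and the Gittins policy attains that bound. This is a contradiction. ■

### 4.3 Finite state spaces

For finite $E$, the $2^{|E|}$ inequalities (1.2) reduce to at most $|E|$ level sets, once the quotas and their indices are known. Polynomial time membership tests also follow from Theorem 1.1 by the ellipsoid method. The procedures below are direct, and their operation counts do not depend on $\alpha$ or on the numerical data.

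**Theorem 4.3** *Let $E$ be finite, and let $x\ge0$ have mass $1/(1-\alpha)$.*

*(i) In $O(\sum_n|E_n|^3+|E|\log|E|)$ arithmetic operations and comparisons one can decide whether $x\in\mathcal X$, and if not, find a violated conservation law.*

*(ii) If $x\in\mathcal X$, then $O(|E|^4\log|E|)$ operations produce a lottery over at most $|E|$ priority policies with performance $x$. On each $E_n$, their indices are nondecreasing functions of $\beta_n$.*

**Proof.** For (i), first check (1.3). If it fails, Section 3.4 supplies a violated law. Otherwise run the algorithm of Section 2.4 on each arm. Each $B_n$ has at most $|E_n|$ atoms $c$. Sort all atoms by $cF_n(c)$, and check (3.4) in one pass. During the pass keep the sum, the number of zero factors, and the product of the nonzero factors. Part (ii) is proved in Appendix A. ■

## 5 Discussion

### 5.1 The calibrations cannot be calculated arm by arm

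In Theorem 1.2 the index $H_n$ depends on arm $n$ only, while the calibrations depend on $F_1,\dots,F_N$. Some dependence on the other arms is unavoidable.

Consider three arms which never change state, with quotas $x(i)=\mu(i)\beta(i)/(1-\alpha)$. We name each state by its value of $\beta$.

| Arm | $\beta$ | $\mu$ | $H$ |
|---|---|---|---|
| I | $0,\ 1/4,\ 1$ | $1/3,\ 2/9,\ 4/9$ | $0,\ 5/36,\ 1$ |
| II | $1/3,\ 5/9$ | $1/4,\ 3/4$ | $1/12,\ 5/9$ |
| III | $1/2$ | $1$ | $1/2$ |

Any two of these arms form a two-armed bandit with an achievable target. For I and II, use the priority policy with index $H$. Against III, play the other arm forever with probability $\beta(X(0))$, and otherwise play III forever.

Suppose each arm could independently draw a random index, with a law depending only on its own data and quota, so that all three targets were met. Number III last whenever it takes part.

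In the pair I, II, state $1$ must always win and state $0$ must always lose. So $5/9$ must always beat $1/4$, and then $1/4$ must always beat $1/3$. The index of $1/4$ is therefore almost surely at least that of $1/3$. Against III, state $1/4$ then wins at least as often as state $1/3$, which contradicts their quotas.

The pair I, II also shows why the factor $F$ is needed in (2.3). The function $\beta$ alone ranks the states $1/4$ and $1/3$ in the wrong order.

### 5.2 The scope of the equivalence

Equivalence here means equality of the measures (1.1) for one fixed discount factor. It does not preserve the law of the sample path, so it does not cover criteria such as the variance of the total reward.

The quota index depends on the target. For a given objective the best target must still be found, which is an optimization over the region described in Theorem 1.2. If the problem involves only the time and the reward of each arm, and more reward is never worse, Theorem 1.4 gives the ranking within each arm in advance.

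Proposition 3.2 uses both that one arm is played at a time and that the others are frozen. We make no claim for parallel or restless bandits.

## A Proofs for the access function and the algorithms

**Proof of Proposition 2.1.** *Step 1: A comparison principle.* For $\delta\ge0$ and $S\subseteq E$, consider the map $d\mapsto1_{E\setminus S}\,(\delta\mu+\alpha dP)$ on finite measures. It is monotone, it is a contraction in total variation, and its fixed point is $\delta o^S$. By iteration, $d\le\delta o^S$ if $d$ is at most its image, and $d\ge\delta o^S$ if $d$ is at least its image.

*Step 2: Definition of $\beta$.* The right side of (2.2) is also a contraction in $y$, and it is monotone in $y$ and $\lambda$. So (2.2) has a unique solution $y_\lambda$, which is nondecreasing in $\lambda$. Clearly $y_0=0$, and $y_1=x$ by (1.3).

All the measures in (2.2) have densities with respect to $\omega$. For rational $\lambda\in[0,1]$ choose densities $\eta_\lambda$ of $y_\lambda$ which are nondecreasing in $\lambda$ at every state. Put

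$$\beta(i)=\inf\{\lambda\in\mathbb Q\cap[0,1]:\eta_\lambda(i)=\eta_1(i)\}.$$

For rational $\lambda$ we then have $y_\lambda=x$ on $\{\beta<\lambda\}$, and $y_\lambda=\lambda\mu+\alpha y_\lambda P$ on $\{\beta>\lambda\}$.

*Step 3: The representation.* Take rationals $\lambda<\lambda'$, and put $\delta=\lambda'-\lambda$ and $d=y_{\lambda'}-y_\lambda$. By (2.2), $0\le d\le\delta\mu+\alpha dP$. By Step 2, the second inequality is an equality on $\{\beta>\lambda'\}$, and $d=0$ on $\{\beta<\lambda\}$. Step 1 gives

$$\delta\,o^{\{\beta\le\lambda'\}}\le y_{\lambda'}-y_\lambda\le\delta\,o^{\{\beta<\lambda\}}.$$

Sum this over consecutive points of the grid $0,1/k,\dots,1$. The middle terms add up to $x$. In the lower sum, the term $\alpha^s1\{X(s)\in D\}$ receives weight at least $\underline\beta(s)-1/k$. In the upper sum it receives weight at most $\underline\beta(s)+1/k$. Letting $k\to\infty$ gives (2.1).

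*Step 4: Uniqueness.* Let $\beta'$ be any access function for $x$. Define $y$ as in (2.1), with weight $\lambda\wedge\underline{\beta'}(s)$ at step $s$. The measure $x$ has weight $\underline{\beta'}(s)$. The measure $\lambda\mu+\alpha yP$ has weight $\lambda\wedge\underline{\beta'}(s-1)$, where $\underline{\beta'}(-1)=1$. Comparing weights,

$$y=\lambda\mu+\alpha yP\le x\ \text{ on }\{\beta'\ge\lambda\},\qquad y=x\le\lambda\mu+\alpha yP\ \text{ on }\{\beta'<\lambda\}.$$

So $y=y_\lambda$, and $y_\lambda=x$ on $\{\beta'<\lambda\}$. Hence $\beta\le\beta'$ $\omega$-almost everywhere, and $\underline\beta(s)\le\underline{\beta'}(s)$ almost surely for every $s$. Taking $D=E$ in (2.1) forces equality. ■

**Proof of Proposition 2.4.** For every $S$ we have $o^S\le\mu+\alpha o^SP$, with equality off $S$. The set $S$ only grows. Hence at every stage $y\le\lambda\mu+\alpha yP$ with equality off $S$, and $y\le x$ with equality on $S$. So $y$ solves (2.2). The same is true if a step is cut short at any length below $\delta$.

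If $\lambda$ reaches $1$, then $y=y_1=x$, and no further step of positive length is possible. Thus $\lambda\le1$ throughout. At termination $\mu$ vanishes off $S$, so $y$ also solves (2.2) with $\lambda$ replaced by $1$. Hence $y=x$.

If a step uses the set $S$ and covers the interval $[\lambda,\lambda+\delta)$, then $S=\{\beta\le c\}$ for each $c$ in that interval. For $c$ at or above the final $\lambda$, $o^{\{\beta\le c\}}=0$. Therefore $x=\int_0^1o^{\{\beta\le c\}}\,dc$, which is (2.1). Also $\mathbb P(B>c)=(1-\alpha)\,o^{\{\beta\le c\}}(E)$, which confirms the values of $F$.

There are at most $|E|$ steps. Off $S$ we have $o^S=\mu Y$, where $\mu$ is restricted to $E\setminus S$ and $Y$ is the inverse of the restriction of $I-\alpha P$ to $E\setminus S$. Adding $i$ to $S$ replaces $Y_{jk}$ by $Y_{jk}-Y_{ji}Y_{ik}/Y_{ii}$, where $Y_{ii}\ge1$. After one matrix inversion, each step therefore costs $O(|E|^2)$. ■

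**Proof of Theorem 4.3(ii).** We reduce to the static problem and then use a Carathéodory decomposition, as is done for auctions in [7].

*Step 1: Reduction.* Let $B_n$ take the values $c_{n1}<c_{n2}<\cdots$ with probabilities $p_{nj}>0$. Put $u_{nj}=p_{n1}+\dots+p_{nj}$ and $u_{n0}=0$. Let $\mathcal Q$ be the polytope of arrays $(q_{nj})$ which are nondecreasing in $j$, have $\sum p_{nj}q_{nj}=1$, and satisfy

$$\sum_n\sum_{j\le j_n}p_{nj}q_{nj}\ge\prod_nu_{nj_n}\qquad\text{for all }j_1,\dots,j_N\ge0. \tag{A.1}$$

These conditions imply $0\le q_{nj}\le1$. By Proposition 3.3, $c\in\mathcal Q$.

Let $\sigma$ be a total order of the pairs $(n,j)$ which is increasing in $j$ for each $n$. Let each arm $m$ draw a pair $(m,j)$ with probability $p_{mj}$. Define $q_{nj}^\sigma$ as the probability that $(n,j)$ lies above the pairs drawn by all the other arms. Then $q^\sigma\in\mathcal Q$, with equality in (A.1) on the initial segments of $\sigma$.

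Give the state $i\in E_n$ the rank in $\sigma$ of the last pair $(n,j)$ with $c_{nj}\le\beta_n(i)$, or rank $0$ if there is none. By (3.3), this priority policy has performance

$$\frac1{1-\alpha}\sum_jq_{nj}^\sigma\,\mathbb P(X_n(L_n)\in D,\ B_n=c_{nj}),\qquad D\subseteq E_n.$$

With $c$ in place of $q^\sigma$, this expression is $x_n(D)$. So it suffices to write $c$ as a mixture of arrays $q^\sigma$.

*Step 2: An order for each point.* Let $q\in\mathcal Q$. Merge consecutive pairs of an arm which have equal $q_{nj}$, adding their probabilities. They will be kept adjacent in all later orders. Both sides of (A.1) are affine in $u_{nj_n}$ across a merged block, so the merged polytope is a face of the old one.

Now $q_{nj}$ is strictly increasing in $j$. Let $\sigma$ sort the pairs by $q_{nj}u_{nj}$. We claim that every inequality (A.1) which is tight at $q$ is tight at $q^\sigma$. Let $v$ be its right side.

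If $v>0$, compare it with the inequalities in which one $j_n$ is lowered or raised by one. This gives $q_{nj_n}\le v/u_{nj_n}$, and $q_{n,j_n+1}\ge v/u_{nj_n}$ when that pair exists. The pairs in the sum are therefore exactly those with $q_{nj}u_{nj}\le v$. They form an initial segment of $\sigma$.

If $v=0$, all pairs in the sum have $q_{nj}=0$. By (A.1) with every $j_n=1$, some arm $m$ has $q_{m1}>0$. The pairs in the sum lie below all pairs of arm $m$, so they have $q_{nj}^\sigma=0$. The claim follows.

*Step 3: Decomposition.* Start with $q=c$. If $q=q^\sigma$, stop. Otherwise replace $q$ by the last point $q'$ of $\mathcal Q$ on the ray $q(t)=q+t(q-q^\sigma)$, $t\ge0$. By Step 2, $q$ is a mixture of $q^\sigma$ and $q'$, and the smallest face containing $q'$ has lower dimension than the one containing $q$. Since $\dim\mathcal Q<|E|$, at most $|E|$ orders are used.

It remains to find $q'$. Restrict $t$ so that $q(t)$ is nondecreasing in $j$ and has entries in $[0,1]$. The numbers $q_{nj}(t)u_{nj}$ are affine in $t$, so they appear in $O(|E|^2)$ different sorted orders. By Proposition 3.3 it is enough to impose (A.1) on the initial segments of these orders; the end point of the range of $t$ is covered because $\mathcal Q$ is closed. This gives $O(|E|^3)$ linear inequalities in $t$, which are listed in $O(|E|^3\log|E|)$ operations. Summing over at most $|E|$ rounds gives the stated bound. ■
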